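# Two-sided kernel bounds for the Gaussian-smoothed optimal transport distance in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng and Reeves showed that the Gaussian-smoothed optimal transport (GOT) distance is dominated by kernel maximum mean discrepancy (MMD) distances. This paper proves a converse and determines how it depends on the dimension. Up to logarithmic factors, the ratio of the smoothed 1-Wasserstein distance to an optimized kernel MMD lies between $D^{-1/4}$ and $D^{1/2}$. Here $D$ is the smallest of the dimension, the logarithm of the support size, and the squared ratio of the support radius to the noise level. Both exponents are optimal. In particular, two Gaussian mixtures on $\mathbb R^d$ can be almost mutually singular while their Wasserstein distance is $d^{-1/4+o(1)}$ times the noise level, and they cannot be closer.

As an application, we determine the empirical convergence rate of the smoothed 1-Wasserstein distance for every distribution with a finite mean. The formula is accurate within a factor $C(\log n)^{3/2}$, where $C$ is universal, and the upper bound requires only pairwise independence.

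## 1 Introduction

For probability measures $P,Q$ on $\mathbb R^d$ and $p>0$, let $\mathcal T_p(P,Q)$ be the infimum of $\mathbb E\|X-X'\|^p$ over couplings of $P$ and $Q$. The GOT cost (Goldfeld and Greenewald, 2020) is
$$\mathcal T_p^{(\sigma)}(P,Q):=\mathcal T_p(P*\mathcal N_\sigma,\,Q*\mathcal N_\sigma),\qquad \mathcal N_\sigma=\mathcal N(0,\sigma^2I_d).$$

Zhang, Cheng and Reeves (2021) bounded this cost by a family of kernel MMD distances, and deduced convergence rates for heavy-tailed and dependent samples. Their discussion raises three questions:

1. How tight is the bound once the kernel is optimized for the data?
2. How is Gaussian smoothing related to multiscale representations of transport?
3. What is the convergence rate for a given $P$?

Since GOT was introduced for high-dimensional data, the answers should remain informative when $d$ is large. We give such answers for $p=1$, up to logarithmic factors. The main step is a lower bound on GOT that holds for all $p$ and all pairs of distributions.

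Section 2 fixes notation. Section 3 compares GOT with kernel distances, and Section 4 treats convergence rates. The proofs are in the appendix.

### 1.1 Overview of Main Results

Suppose that the union of the supports of $P$ and $Q$ has $N$ points and lies in a ball of radius $R$. Either number may be infinite. Define the *effective dimension*
$$D:=\min\{d,\ \log N,\ R^2/\sigma^2\}.$$
For $R<\infty$, let $K(P,Q)$ be the infimum of the MMD over the kernels of Definition 1. These are sums, over dyadic bandwidths, of kernels of the type used by Zhang et al.

**Theorem 1.** *Let $P\ne Q$ and $R<\infty$. Put $K=K(P,Q)$ and $L=\log(e+(R+\sigma)/K)$. There are universal constants $c,C>0$ such that*
$$\frac{c\,K}{(D+L)^{1/4}L^{5/4}}\ \le\ \mathcal T_1^{(\sigma)}(P,Q)\ \le\ C\,(D+L)^{1/2}K .$$

For two samples of size $n$ we have $D\le\log 2n$. GOT and the kernel distance then agree up to logarithmic factors in every dimension. Neither power of $D$ can be improved.

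**Theorem 2.** *For every sufficiently large $d$, there are pairs $P,Q$ on $\mathbb R^d$, with $N\le e^d$ and $R=3\sigma\sqrt d$, of each of the following kinds.*

*(a) The total variation distance between $P*\mathcal N_\sigma$ and $Q*\mathcal N_\sigma$ is at least $1-1/d$, so that $K\ge\sigma/2$. Nevertheless,*
$$\mathcal T_p^{(\sigma)}(P,Q)\le C_p\left(\frac{\sigma(\log d)^6}{d^{1/4}}\right)^p\qquad\text{for every }p>0 .$$

*(b) We have $\sigma/2\le K\le64\sigma$ and $\mathcal T_1^{(\sigma)}(P,Q)\ge\sigma\sqrt d$.*

One might expect smoothing to erase all structure below the length $\sigma$. Part (a) shows that it does not, and Theorem 3 below shows that the correct length is $\sigma D^{-1/4}$. Theorems 7 and 8 give the resulting convergence rates.

### 1.2 Comparison with Previous Work

Kernel upper bounds on GOT are due to Zhang et al. (2021) and Nietert, Goldfeld and Kato (2021). Vayer and Gribonval (2023) compare Wasserstein and kernel distances on classes of regular distributions.

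In the reverse direction, total variation can be controlled by transport when the densities are smooth (Bogachev, Kosov and Zelenov, 2018; Chae and Walker, 2020). For Gaussian mixtures, the classical gradient interpolation gives $\mathrm{TV}^2\le C\sqrt d\,\mathcal T_1^{(\sigma)}/\sigma$. This is informative below the distance $\sigma d^{-1/2}$, a scale that also appears in the entropy bounds of Polyanskiy and Wu (2016). Theorem 3 is nearly linear in total variation, replaces $d$ by $D$, and has the optimal exponent. Jia, Polyanskiy and Wu (2023) compare different $f$-divergences between Gaussian mixtures.

Rates for GOT under tail or moment assumptions appear in Goldfeld et al. (2020), Block et al. (2022), Cosso, Martini and Perelli (2025), and Yang and Zhang (2026). Theorem 7 instead gives matching bounds for each distribution, uniformly in $d$ and $\sigma$.

Several ingredients are borrowed. The upper bound is a chaining argument, related to those of Weed and Bach (2019) and Leeb and Coifman (2016). The insensitivity of a Gaussian experiment to a relative change of order $d^{-1/2}$ in its noise level underlies sample amplification (Axelrod et al., 2020). Lemma 4 is a dimension-free, multiplicative statement of this kind. Theorem 2(a) uses wiretap codes (Wyner, 1975), soft covering (Hayashi, 2006) and secret sharing (Shamir, 1979). Its nested majorities of varying sizes follow an idea of Mossel and O'Donnell (2003).

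## 2 Preliminaries

Write $\phi_s$ for the density of $\mathcal N_s$, with $\phi=\phi_1$. Write $f_s,g_s$ for the densities of $P*\mathcal N_s$ and $Q*\mathcal N_s$. The letters $Z,Z_1,Z_2$ denote independent standard Gaussian vectors. Constants $c,C$ are universal unless they carry a subscript, and may change between occurrences.

**A testing problem.** Let $S$ be a uniform sign, and draw $X$ from $P$ if $S=1$ and from $Q$ otherwise. For $r\ge1$ define
$$\Delta_r(s):=\mathbb E\big|\mathbb E[S\mid X+sZ]\big|^r=\frac12\int\frac{|f_s-g_s|^r}{(f_s+g_s)^{r-1}} .$$
This lies in $[0,1]$ and is nonincreasing in $s$. The quantity $\tau_s=\tau_s(P,Q):=\Delta_1(s)$ is the total variation distance between the smoothed measures.

**Kernel MMD.** Let $w$ be a positive probability density for which
$$k_{s,w}(x,x'):=\int\frac{\phi_s(y-x)\phi_s(y-x')}{w(y)}\,dy$$
is finite. The MMD of this kernel is given by $\gamma_{s,w}^2(P,Q)=\int(f_s-g_s)^2/w$. The kernels of Zhang et al. have this form, with radial $w$ and an additional weight $\|y\|^{2p}$. We have
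$$\inf_w\gamma_{s,w}=2\tau_s,\qquad \gamma_{s,w}^2=4\Delta_2(s)\quad\text{for }w=\tfrac12(f_s+g_s).\tag{1}$$
In the first identity, the lower bound is Cauchy–Schwarz. It is approached by taking $w$ proportional to $|f_s-g_s|+\epsilon(f_s+g_s)$ and letting $\epsilon\to0$.

## 3 Two-sided Bounds on GOT

### 3.1 General Lower Bound

The following result requires no assumption on $P$ or $Q$.

**Theorem 3.** *Let $p>0$ and $P\ne Q$. Put $\Delta=\Delta_{\max(p,1)}(\sigma)$ and $L=\log(e/\Delta)$. Then*
$$\mathcal T_p^{(\sigma)}(P,Q)\ \ge\ c_p\left(\frac{\sigma}{(D+L)^{1/4}L^{5/4}}\right)^p\Delta .$$

A small transport cost forces $\Delta_r$ to be small once a little more noise is added. We therefore need to know how much noise can be added before $\Delta_r$ collapses. This is governed by how accurately $X$ can be estimated from a noisier observation.

**Lemma 4.** *Let $r\ge1$, $\Delta=\Delta_r(1)>0$ and $L=\log(e/\Delta)$. Suppose that $b\ge1$ and that some estimator $\hat x$ satisfies*
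$$\mathbb P\big(\|X-\hat x(X+\sqrt2Z)\|>b\big)\le\Delta/10 .$$
*Then $\Delta_r(\sqrt{1+\delta})\ge10^{-r}\Delta$ for $\delta=c/(bL^{5/2})$.*

The proof splits the observation into two halves and recenters the second at the estimate obtained from the first. The resulting experiment is analytic in the signal strength, with growth controlled by $b$ instead of $\sqrt d$.

For $p=2$ we obtain a comparison with the single kernel in (1).

**Corollary 5.** *If $P\ne Q$, $R<\infty$ and $L=\log(e/\Delta_2(\sigma))$, then*
$$\frac{c\,\sigma^2\Delta_2(\sigma)}{(D+L)^{1/2}L^{5/2}}\le\mathcal T_2^{(\sigma)}(P,Q)\le16\,\sigma^2e^{4R^2/\sigma^2}\Delta_2(\sigma).$$

### 3.2 A Multi-bandwidth Kernel

The weight $\|y\|^{2p}$ charges for the full length of the noise vector, which is about $\sigma\sqrt d$. We replace it by a sum over bandwidths.

**Definition 1.** Let $s_j=2^j\sigma$, and let $J\ge0$ be the least integer with $s_J\ge R$. A *multi-bandwidth kernel* is
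$$k=\sum_{j=0}^J\frac{s_j^2}{4\pi_j}\,k_{s_j,w_j},$$
where $(\pi_j)$ is a positive probability vector and the $w_j$ are as in Section 2. We define $K(P,Q)$ as the infimum of the MMD over these kernels.

By (1) and Cauchy–Schwarz,
$$K(P,Q)=\sum_{j=0}^Js_j\tau_{s_j}.\tag{2}$$

**Theorem 6.** *If $P\neq Q$ and $R<\infty$, then*
$$\mathcal T_1^{(\sigma)}(P,Q)\le C\sum_{j=0}^Js_j\tau_{s_j}\sqrt{D+\log(e/\tau_{s_j})}.$$

Theorems 3 and 6 lead to Theorem 1. By (2), that theorem is also a multiscale representation of GOT, with Gaussian smoothing in place of partitions.

### 3.3 Tightness

The construction for Theorem 2(a) starts from a random code operated at its decoding threshold. About half of the time the noisy codeword reveals an encoded symbol, and about half of the time it reveals nothing about that symbol. Near the threshold, a short displacement changes the symbol.

We distribute one secret bit among many such blocks by nested secret sharing. The nesting makes the bit readable with high probability, yet changeable by short displacements in only $O(\log^2d)$ blocks. The measures $P$ and $Q$ correspond to the two values of the bit.

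## 4 Convergence Rate

Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, where $n\ge2$ and each $X_i$ has law $P$. Assume that $X\sim P$ has a finite mean. Translate so that $\mathbb EX=0$, and put $m_1=\mathbb E\|X\|$.

### 4.1 Independent Samples

For a function $\xi$ of $X$, define
$$\|\xi\|_{(n)}:=\inf\Big\{\mathbb E|\xi'|+\sqrt{\mathbb E[\xi''^2]/n}\ :\ \xi=\xi'+\xi''\Big\},$$
where $\xi'$ and $\xi''$ are also functions of $X$. Set
$$e_n(s):=\int\big\|\phi_s(y-X)-f_s(y)\big\|_{(n)}\,dy,\qquad t_n:=\frac{m_1}n+\mathbb E\big[\|X\|\,1_{\{\|X\|>2nm_1\}}\big],$$
$$\Psi_n:=\sup_{s\ge\sigma}s\,e_n(s)+t_n .$$
Choosing $\xi'=0$ gives the familiar kernel estimate $e_n(s)\le\sqrt{\mathbb E\,k_{s,w}(X,X)/n}$. The part $\xi'$ accounts for values that are too rare to be averaged over $n$ samples.

**Theorem 7.** *For iid samples, every $d$, every $\sigma>0$ and every $P$ with a finite mean,*
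$$c\,(\log n)^{-3/2}\,\Psi_n\le\mathbb E\,\mathcal T_1^{(\sigma)}(P,P_n)\le C\,(\log n)^{3/2}\,\Psi_n .$$

Since the constants are universal, $\Psi_n$ gives the exact polynomial order of convergence even when $P$, $d$ and $\sigma$ vary arbitrarily with $n$.

### 4.2 Dependent Samples

**Theorem 8.** *Suppose that, for some $A\ge1$ and every $\psi\in L^2(P)$,*
$$\operatorname{Var}\Big(\frac1n\sum_i\psi(X_i)\Big)\le\frac An\operatorname{Var}_P(\psi).$$
*Then $\mathbb E\,\mathcal T_1^{(\sigma)}(P,P_n)\le C\sqrt A\,(\log n)^{3/2}\Psi_n$.*

Pairwise independent samples have $A=1$. For every $P$, their expected error is therefore at most $C\log^3n$ times that of iid samples.

## 5 Conclusion and Discussion

The kernel bound on GOT can be reversed at the price of the fourth root of the effective dimension, and this price is necessary. For empirical measures the effective dimension is logarithmic in the sample size, which yields a rate formula for every distribution.

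We have not optimized the logarithmic factors. The optimality in Theorem 2 concerns total variation and the kernels of Definition 1, and we make no claim about all kernels. For $p>1$, the lower bound is general, but a matching description for arbitrary distributions is not given here.

## A Two-sided Bounds on GOT

We begin with three elementary lemmas.

**Lemma A.1.** *For $p,t>0$, $\sigma\ge0$ and $r=\max(p,1)$,*
$$\Delta_r\big(\sqrt{\sigma^2+t^2}\big)\le C_p\,t^{-p}\,\mathcal T_p^{(\sigma)}(P,Q).$$

*Proof.* Consider two point masses at distance $at$, smoothed by $\mathcal N_t$. The absolute posterior mean of $S$ has the law of $|\tanh(aG/2+a^2/4)|$, where $G\sim\mathcal N(0,1)$. Its $r$-th moment is at most $C_r\min(1,a)^r\le C_ra^p$.

The function $(u,v)\mapsto|u-v|^r/(u+v)^{r-1}$ is jointly convex on $(0,\infty)^2$. Apply Jensen's inequality over any coupling of $P*\mathcal N_\sigma$ and $Q*\mathcal N_\sigma$. ∎

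**Lemma A.2.** *For every $s\ge\sigma$ there is an estimator $\hat x_s$ such that, for all $u>0$,*
$$\mathbb P\big(\|X-\hat x_s(X+sZ)\|>Cs\sqrt{D+u}\big)\le e^{-u}.$$

*Proof.* If $D=d$, take the identity and use $\mathbb P(\|Z\|>\sqrt d+\sqrt{2u})\le e^{-u}$. If $D=R^2/\sigma^2$, take the center of the ball.

If $D=\log N$, take a nearest support point. Given $X=x$, selecting $x'\ne x$ requires $\langle Z,x'-x\rangle\ge\|x'-x\|^2/(2s)$. By a union bound, the error exceeds $bs$ with probability at most $Ne^{-b^2/8}$. ∎

**Lemma A.3.** *Let $G$ be entire and real on $\mathbb R$, and let $z_0\in\mathbb R$ and $0<\epsilon\le1$. Suppose that $|G|\le2$ on $\{|z-z_0|\le3\rho\}$ and $|G|\le5\epsilon$ on $I=[z_0-\rho,z_0]$. Then $|G'|\le C\epsilon\log^2(e/\epsilon)/\rho$ on $I$.*

*Proof.* Let $G_m$ be the Taylor polynomial at $z_0$ of degree $m=\lceil2\log(e/\epsilon)\rceil$. The $j$-th Taylor coefficient has modulus at most $2(3\rho)^{-j}$. On $I$ this gives
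$$|G-G_m|\le3^{-m}\le\epsilon,\qquad|G'-G_m'|\le C2^{-m}/\rho\le C\epsilon/\rho .$$
Markov's polynomial inequality gives $\sup_I|G_m'|\le(2m^2/\rho)\sup_I|G_m|\le12m^2\epsilon/\rho$. ∎

### A.1 Proof of Lemma 4

**Splitting the observation.** Put
$$V=X+\sqrt2Z_1,\qquad\xi=X-\hat x(V),\qquad W_z=z\xi+Z_2 .$$
For real $z$, observing $(V,W_z)$ is equivalent to observing $(V,zX+Z_2)$. A sufficient statistic for $X$ is $V/2+z(zX+Z_2)$. After rescaling, it has the form $X+s(z)Z$ with $s(z)^{-2}=\frac12+z^2$. Hence
$$\mathbb E\big|\mathbb E[S\mid V,W_z]\big|^r=\Delta_r(s(z)).$$

Let $z_0=1/\sqrt2$, so that $s(z_0)=1$. Define
$$h(v,w)=\mathbb E[S\mid V=v,W_{z_0}=w],\qquad \psi=\operatorname{sign}(h)|h|^{r-1}.$$
Then $|\psi|\le1$ and $\mathbb E[S\psi(V,W_{z_0})]=\Delta$.

**An entire function.** Let $B=\{\|\xi\|\le b\}$ and
$$G(z)=\mathbb E\Big[S\,1_B\int\psi(V,w)\,\phi(w)\,e^{z\langle w,\xi\rangle-z^2\|\xi\|^2/2}\,dw\Big].$$
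The factor multiplying $\psi$ has modulus $\phi(w-(\operatorname{Re}z)\xi)\,e^{(\operatorname{Im}z)^2\|\xi\|^2/2}$. Thus $G$ is entire and $|G(z)|\le e^{b^2(\operatorname{Im}z)^2/2}$. With $\rho=1/(3b\sqrt L)$, we get $|G|\le2$ on $\{|z-z_0|\le3\rho\}$.

For real $z$,
$$\big|G(z)-\mathbb E[S\psi(V,W_z)]\big|\le\mathbb P(B^c)\le\Delta/10.\tag{A.1}$$
In particular, $G(z_0)\ge0.9\Delta$.

**A bound on the real interval.** Let $0\le F\le1$ and $\|u\|\le1/(3\sqrt L)$. Under $\mathcal N(u,I)$, the log-likelihood ratio with respect to $\mathcal N(0,I)$ has law $\mathcal N(\|u\|^2/2,\|u\|^2)$. It exceeds $1$ with probability at most $e^{-9L/8}\le\Delta$. Therefore
$$\mathbb EF(Z+u)\le e\,\mathbb EF(Z)+\Delta.$$

Let $z\in[z_0-\rho,z_0]$. Apply this inequality conditionally on $(X,V)$, on the event $B$, with $u=(z-z_0)\xi$. We obtain
$$\mathbb E|h(V,W_z)|^r\le e\Delta+\Delta+\Delta/10\le4\Delta .$$
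Hölder's inequality and (A.1) now give
$$|G(z)|\le4\,\Delta_r(s(z))^{1/r}\Delta^{1-1/r}+\Delta/10\le5\Delta,\tag{A.2}$$
where the last step uses $s(z)\ge1$.

**Conclusion.** By Lemma A.3, $G(z_0-\delta)\ge\Delta/2$ for $\delta=c\rho/L^2$, provided that $c\le1$ is small enough. The first inequality of (A.2) then yields $\Delta_r(s(z_0-\delta))\ge10^{-r}\Delta$.

Since $\delta\le1/3$, we have $s(z_0-\delta)^{-2}=1-\sqrt2\,\delta+\delta^2\le1-\delta$. Hence $s(z_0-\delta)\ge\sqrt{1+\delta}$, and the monotonicity of $\Delta_r$ finishes the proof. ∎

### A.2 Proof of Theorem 3 and Corollary 5

Scale to $\sigma=1$. By Lemma A.2, the hypothesis of Lemma 4 holds with $b=C\sqrt{D+L}$. Lemma A.1 with $t=\sqrt\delta$ gives $\mathcal T_p^{(1)}\ge c_p\delta^{p/2}\Delta$. This proves Theorem 3 and the lower bound in the corollary.

For the upper bound, let $\mu=(f_\sigma+g_\sigma)/2$. We use two published facts:

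- The measure $\mu$ has Poincaré constant $C_\mu\le\sigma^2e^{4R^2/\sigma^2}$ (Bardet et al., 2018).
- For every probability measure $\nu$, $\mathcal T_2(\mu,\nu)\le4\|\mu-\nu\|^2_{\dot H^{-1}(\mu)}$ (Peyre, 2018).

Together they give $\mathcal T_2(\mu,\nu)\le4C_\mu\chi^2(\nu\|\mu)$. Both $f_\sigma$ and $g_\sigma$ have $\chi^2$-divergence $\Delta_2(\sigma)$ from $\mu$. The triangle inequality for $\mathcal T_2^{1/2}$ completes the proof. ∎

### A.3 Proof of Theorem 6

By successively adding independent noise, construct a Markov chain $S\to X\to Y_0\to\dots\to Y_J$ with $Y_j-X\sim\mathcal N_{s_j}$. Let $h_j=\mathbb E[S\mid Y_j]$. Then $|h_j|\le1$ and $\mathbb E|h_j|=\tau_{s_j}$.

Fix a 1-Lipschitz function $F$, and let $\bar F=F*\phi_\sigma$, which is also 1-Lipschitz. With $x_0$ the center of the ball, set
$$U_{-1}=F(Y_0),\qquad U_j=\bar F(\hat x_{s_j}(Y_j))\quad(0\le j<J),\qquad U_J=\bar F(x_0).$$
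Write $j^+=\max(j,0)$. The increment $U_j-U_{j+1}$ is a function of $(Y_i)_{i\ge j^+}$. The Markov property therefore gives
$$\frac12\int F\,(f_\sigma-g_\sigma)=\mathbb E[SF(Y_0)]=\sum_{j=-1}^{J-1}\mathbb E\big[h_{j^+}(U_j-U_{j+1})\big].$$

Compare each $U_j$ with $\bar F(X)$. We use Gaussian concentration for $j=-1$, Lemma A.2 for $0\le j<J$, and $R\le s_J$ for $j=J$. This shows that
$$\mathbb P\big(|U_j-U_{j+1}|>Cs_{j^+}\sqrt{1+D+u}\big)\le3e^{-u}.$$
With $\tau=\tau_{s_{j^+}}$, the $j$-th summand is thus at most
$$\int_0^\infty\min\big\{\tau,\ \mathbb P(|U_j-U_{j+1}|>t)\big\}\,dt\le Cs_{j^+}\,\tau\sqrt{D+\log(e/\tau)} .$$
Sum over $j$ and apply Kantorovich duality. ∎

### A.4 Proof of Theorem 1

Note that $s_J\le2(R+\sigma)$. Let $\epsilon=\min(1,K/s_J)$, so that $\log(e/\epsilon)\le CL$. The function $\tau\sqrt{D+\log(e/\tau)}$ is increasing on $(0,1]$. It is therefore at most $C(\tau+\epsilon)\sqrt{D+L}$. Since $\sum_js_j\epsilon\le2K$, the upper bound follows from Theorem 6 and (2).

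For the lower bound, first suppose that $\sigma\tau_\sigma\ge K/2$. Then $\log(e/\tau_\sigma)\le CL$, and Theorem 3 applies directly.

Otherwise, the term $j=0$ contributes less than $K/2$ to (2), and the terms with $s_j\le K/8$ contribute at most $K/4$. There are at most $CL$ remaining terms. Each is at most $C\mathcal T_1^{(\sigma)}$, by Lemma A.1 with $t^2=s_j^2-\sigma^2\ge3s_j^2/4$. Hence $K\le CL\,\mathcal T_1^{(\sigma)}$, which is stronger than required. ∎

## B Tightness

Take $\sigma=1$. In this appendix $n$ is a large integer, $\ell=\log n$, and $q\in(n,2n]$ is a prime.

A *system with parameters $(a,\kappa,\eta,\epsilon)$* is a family of finitely supported laws $(P_v)_{v\in\mathbb F_q}$ whose smoothed versions $\mu_v=P_v*\mathcal N_1$ have two properties.

- **Coupling.** There are jointly distributed vectors $Y_v\sim\mu_v$ and a random state, which is *free*, *cheap* or *locked*. The free state has probability $1/2$, and in it all $Y_v$ are equal. The cheap state has probability at least $\kappa$, and in it $\|Y_v-Y_{v'}\|\le a$ for all $v,v'$.
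- **Decoding.** There is a decoder that either returns an element of $\mathbb F_q$ or abstains. Under each $\mu_v$, it answers with probability at least $1/2-\eta$. It returns an answer other than $v$ with probability at most $\epsilon$.

### B.1 A Single Block

**Lemma B.1.** *Let $\kappa_0=\ell^5/\sqrt n$. There is a system on $\mathbb R^n$ with parameters $(92\kappa_0,\ \kappa_0,\ C\ell/\sqrt n,\ n^{-5})$. Its atoms lie in a common set of at most $e^n$ points, each of norm at most $\sqrt{2n}$.*

*Proof.* Let $X\sim\mathcal N(0,I_n)$ and $Y=X+Z$, and let $\nu=\phi_{\sqrt2}$ be the density of $Y$. Define
$$\iota(x,y)=\log\frac{\phi(y-x)}{\nu(y)}=I-\frac{\|y-x\|^2}2+\frac{\|y\|^2}4,\qquad I=\frac n2\log2 .$$
The variable $\iota(X,Y)-I$ is a sum of $n$ iid centered terms of variance $1/2$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives, uniformly in $u$,
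$$\mathbb P(\iota(X,Y)\le I+u)=\Phi\big(u\sqrt{2/n}\big)+O(n^{-1/2}).\tag{B.1}$$

Let $\lambda=I+\ell$. The set $H=\{\|x\|^2\le2n,\ \langle x,y\rangle\ge n/2\}$ has probability at least $1-e^{-cn}$. Put
$$E_0=H\cap\{\iota\le\lambda\},\qquad E_1=H\cap\{\lambda<\iota\le\lambda+4\ell^5\}.$$
By (B.1), $\mathbb P(E_0)\ge\frac12+c\ell/\sqrt n$ and $\mathbb P(E_1)\ge2\kappa_0$.

Let $\theta=32\ell^5/n$, and define the subprobability densities
$$\alpha_x(y)=\phi(y-x)1_{E_0}(x,y),\qquad\beta_x(y)=\phi(y-x)1_{E_1}(x,y),\qquad\tilde\beta_x(y)=\beta_x(y+\theta x).$$
On $E_1$ we have $\|\theta x\|\le46\kappa_0$ and
$$\log\frac{\phi(y-x)}{\nu(y-\theta x)}=\iota(x,y)-\frac{\theta\langle x,y\rangle}2+\frac{\theta^2\|x\|^2}4\le\iota(x,y)-\frac{\theta n}8\le\lambda .$$
Thus both $\alpha_x$ and $\tilde\beta_x$ are bounded by $e^\lambda\nu$.

*The code.* Draw iid copies $X_{v,i}$ of $X$, for $v\in\mathbb F_q$ and $i\le M=\lceil e^\lambda n^8\rceil$. Let $P_v$ be the empirical measure of $(X_{v,i})_i$. Write $\alpha^v,\beta^v,\tilde\beta^v$ for the averages of the three densities over $x\sim P_v$. By Cauchy–Schwarz,
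$$\mathbb E\|\alpha^v-\mathbb E\alpha_X\|_1\le\Big(\frac1M\,\mathbb E\int\frac{\alpha_X^2}\nu\Big)^{1/2}\le n^{-4},$$
and likewise for $\tilde\beta^v$. With probability tending to one, these $2q$ errors sum to at most $n^{-2}$. In that case $\min_v\alpha^v$ has mass at least $1/2$, and $\min_v\tilde\beta^v$ has mass at least $\kappa_0$.

*The coupling.* Scale $\min_v\alpha^v$ down to mass $1/2$, and use it for the common value in the free state.

For the cheap state, draw $y$ from $\min_v\tilde\beta^v$. For each $v$, choose $i$ with probability proportional to $\tilde\beta_{X_{v,i}}(y)$, and set $Y_v=y+\theta X_{v,i}$. These vectors are within $92\kappa_0$ of one another.

The two states contribute at most $\alpha^v+\beta^v\le\mu_v$ to the law of $Y_v$. The remainders have the same mass for all $v$, and we sample from them in the locked state.

*The decoder.* Return the first $v$ such that $\iota(X_{v,i},y)>\lambda+17\ell$ for some $i$, and abstain if there is none.

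For each $y$ we have $\mathbb Ee^{\iota(X,y)}=1$. Averaged over the code, the probability of a wrong answer under $\mu_v$ is therefore at most $qMe^{-\lambda}n^{-17}\le4n^{-8}$. By Markov's inequality, with probability tending to one it is at most $n^{-6}$ for all $v$.

The probability of answering is at least the $P_v$-average of $x\mapsto\mathbb P(\iota(x,x+Z)>\lambda+17\ell)$. By (B.1) and Chebyshev's inequality, with probability tending to one this is at least $1/2-C\ell/\sqrt n$ for all $v$.

Finally, move every codeword of norm greater than $\sqrt{2n}$ to the origin, keeping the decoder fixed. These codewords contribute nothing to $\alpha^v$ or $\beta^v$. With probability tending to one, they form a fraction at most $n^{-6}$ of each $P_v$. Since $qM\le e^n$, a code with all the stated properties exists. ∎

### B.2 Composition

Let $1\le t\le m<q$. The *$(m,t)$-composition* of a system encodes $v$ as follows. Choose a uniform polynomial $\pi$ over $\mathbb F_q$ of degree less than $t$ with $\pi(0)=v$. Then draw $m$ blocks independently, the $j$-th from $P_{\pi(j)}$.

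Its decoder abstains unless at least $t$ blocks answer. In that case it recovers $\pi(0)$ by interpolating the first $t$ answers.

To couple the composed laws, take $m$ independent copies $(Y^{(j)}_v)_v$ of the original coupling. Choose a set $\mathcal A$ of $t-1$ blocks as a function of their states, and assign independent uniform values in $\mathbb F_q$ to these blocks. Let $\pi_v$ interpolate these values together with $\pi_v(0)=v$, and put
$$Y'_v=\big(Y^{(j)}_{\pi_v(j)}\big)_{j\le m}.\tag{B.2}$$
Conditionally on the $m$ copies, $\pi_v$ is uniform among the polynomials of degree less than $t$ with value $v$ at zero. It is therefore independent of the copies, so $Y'_v$ has the required law. Neither the blocks in $\mathcal A$ nor the free blocks depend on $v$.

**Lemma B.2.** *Let a system have parameters $(a,\kappa,\eta,\epsilon)$ with $2/q<\kappa\le1/2$. Let $m$ be the least odd integer with $m\ge1/\kappa$, and let $t=(m+1)/2$. Then $m\le2/\kappa$, and the $(m,t)$-composition has parameters*
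$$\big(a,\ \sqrt\kappa/5,\ \sqrt m\,\eta,\ m\epsilon\big).$$

*Proof.* We have $m\le1/\kappa+2\le2/\kappa$.

With probability exactly $1/2$, at most $t-1$ blocks are not free. Include them in $\mathcal A$, and declare the composed state free.

If exactly $t$ blocks are not free and one of them is cheap, let $\mathcal A$ consist of the other $t-1$, and declare the composed state cheap. Only that one block depends on $v$, so the diameter is at most $a$. This event has probability at least
$$\binom mt2^{-m}\big(1-(1-2\kappa)^t\big)\ge\frac{1-e^{-1}}{2\sqrt m}\ge\frac{\sqrt\kappa}5 .$$
In all other cases, choose $\mathcal A$ arbitrarily and declare the state locked.

Given $\pi$, the blocks are decoded independently. The function $u\mapsto\mathbb P(\mathrm{Bin}(m,u)\ge t)$ equals $1/2$ at $u=1/2$. Its derivative is at most $m\binom{m-1}{t-1}2^{1-m}\le\sqrt m$. This gives the bound on the answer probability, and a union bound gives the bound on the error probability. ∎

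### B.3 Proof of Theorem 2

**Part (a).** Take $n=\lfloor\sqrt d\rfloor$. Start from Lemma B.1, and apply Lemma B.2 a total of $h=\lceil\log_2\log_2(1/\kappa_0)\rceil$ times. The recursion $\kappa_{j+1}=\sqrt{\kappa_j}/5$ has the solution
$$25\kappa_j=(25\kappa_0)^{2^{-j}}.$$
Thus $\kappa_0\le\kappa_j\le1/25$ throughout, and $\kappa_h\ge1/50$. The number $\mathsf B$ of original blocks satisfies
$$\mathsf B\le\prod_{j<h}\frac2{\kappa_j}\le50^h\kappa_0^{-2}\le C\ell^6\kappa_0^{-2}=\frac{Cn}{\ell^4}.$$
The resulting system has $a=92\kappa_0$, $\eta\le C\ell\sqrt{\mathsf B/n}=o(1)$ and $\epsilon\le n^{-4}$.

Compose once more, with $m=\lceil\ell^2\rceil$ and $t=\lceil0.49m\rceil$. Let $P$ and $Q$ encode $0$ and $1$. The dimension is $m\mathsf Bn\le n^2\le d$. Pad with zero coordinates, whose noise we couple identically. The bounds on $N$ and $R$ follow from Lemma B.1.

Each of the $m$ top-level blocks answers with probability at least $0.495$. By Hoeffding's inequality, the decoder is correct except with probability at most $e^{-c\ell^2}+mn^{-4}\le1/(2d)$. Hence the smoothed total variation distance is at least $1-1/d$.

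Each top-level block is locked with probability at most $0.48$. Except with probability $e^{-c\ell^2}$, all locked blocks can therefore be included in $\mathcal A$. On this event, (B.2) gives
$$\|Y_0'-Y_1'\|\le a\sqrt m\le C\ell^6d^{-1/4}.$$
By Cauchy–Schwarz, the exceptional event contributes at most $C_pd^{p/2}e^{-c\ell^2/2}$ to $\mathbb E\|Y_0'-Y_1'\|^p$. This decays faster than every power of $d$, which proves (a).

**Part (b).** Let $P$ and $Q$ be the empirical measures of two independent uniform samples of size $M=\lceil e^{d/100}\rceil$ from $\{-3,3\}^d$.

By Hoeffding's inequality, with probability at least $1-M^2e^{-d/8}$ the two supports are at distance at least $3\sqrt d$. On this event,
$$\mathcal T_1^{(1)}(P,Q)\ge3\sqrt d-2\,\mathbb E\|Z\|\ge\sqrt d.$$
Also $\tau_1\ge1/2$, because $\|Z\|<1.5\sqrt d$ with probability tending to one.

For $s\ge60$, the kernel bound with $w=\phi_s$ gives $\mathbb E\tau_s\le(e^{9d/s^2}/M)^{1/2}\le e^{-d/400}$. These bandwidths contribute $o(1)$ to (2) in expectation, and the smaller ones contribute at most $63$. Hence $1/2\le K\le64$ with probability tending to one. ∎

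## C Convergence Rate

We may assume $m_1>0$. We first record three standard facts.

**Maxima.** Let $U_i\ge0$ be iid with $\mathbb P(\max_iU_i>\lambda)\le1/2$. Restricting to the disjoint events on which exactly one $U_i$ exceeds $\lambda$ gives
$$n\,\mathbb E[U_1 1_{\{U_1>\lambda\}}]\le2\,\mathbb E\max_iU_i .\tag{C.1}$$

**Total variation.** We have
$$c\,e_n(s)\le\mathbb E\,\tau_s(P,P_n)\le\sqrt A\,e_n(s).\tag{C.2}$$
The lower bound is for iid samples, and the upper bound holds under the hypothesis of Theorem 8.

To see this, fix $y$ and let $\xi_i=\phi_s(y-X_i)-f_s(y)$. For the upper bound, center $\xi'$ and $\xi''$ separately. Use the triangle inequality for the first and the variance hypothesis for the second.

For the lower bound, put $u=\mathbb E(\sum_i\xi_i^2)^{1/2}$, which we may assume is positive. The Marcinkiewicz–Zygmund inequality gives $u\le C\,\mathbb E|\sum_i\xi_i|$. Split $\xi$ at the level $\lambda=4u$. By (C.1),
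$$\mathbb E[|\xi|1_{\{|\xi|>\lambda\}}]\le2u/n.$$
The sum $\Sigma=\sum_i\xi_i^21_{\{|\xi_i|\le\lambda\}}$ has variance at most $\lambda^2\mathbb E\Sigma$. If $\mathbb E\Sigma>16\lambda^2$, Chebyshev's inequality would give $u\ge\frac34\sqrt8\,\lambda$, which is false. Hence $\mathbb E\Sigma\le16\lambda^2$ and $\|\xi\|_{(n)}\le18u/n$. Integrating over $y$ proves (C.2).

**Large bandwidths.** Taylor's formula in the direction of $x$ gives
$$\big\|\phi_s(\cdot-x)-\phi_s+\langle x,\nabla\phi_s\rangle\big\|_1\le C\min(\|x\|^2/s^2,\ \|x\|/s).$$
If the means of $P'$ and $Q'$ differ by $v$, it follows that
$$\Big|s\,\tau_s(P',Q')-\frac{\|v\|}{\sqrt{2\pi}}\Big|\le C\int\min\Big(\frac{\|x\|^2}s,\ \|x\|\Big)\,d(P'+Q').\tag{C.3}$$

### C.1 Proof of Theorem 7

The upper bound is the case $A=1$ of Theorem 8. For the lower bound, write $\mathcal E=\mathbb E\,\mathcal T_1^{(\sigma)}(P,P_n)$, and let $\bar X$ be the sample mean.

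Linear test functions give $\mathcal E\ge\mathbb E\|\bar X\|$. Jensen's inequality gives $\mathbb E\|\bar X\|\ge m_1/n$, and symmetrization gives $\mathbb E\|\bar X\|\ge\mathbb E\max_i\|X_i\|/(2n)$. Applying (C.1) with $\lambda=2nm_1$, we conclude that $t_n\le5\mathcal E$.

Now fix $s\ge\sigma$. If $s>n^2m_1$, then (C.3) gives
$$s\,\mathbb E\tau_s(P,P_n)\le\mathbb E\|\bar X\|+Ct_n\le C\mathcal E .$$

If $s\le n^2m_1$, let $P_n'$ be an independent copy of $P_n$, and put $\tau=\tau_s(P_n,P_n')$. When $\tau<n^{-3}$, we have $s\tau\le m_1/n$. Otherwise, apply Theorem 3 at bandwidth $s$, using $D\le\log2n$ and $\mathcal T_1^{(s)}\le\mathcal T_1^{(\sigma)}$. In both cases,
$$s\tau\le\frac{m_1}n+C(\log n)^{3/2}\,\mathcal T_1^{(\sigma)}(P_n,P_n').$$
Convexity gives $\mathbb E\tau\ge\mathbb E\tau_s(P,P_n)$, and the triangle inequality gives $\mathbb E\,\mathcal T_1^{(\sigma)}(P_n,P_n')\le2\mathcal E$.

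By (C.2), we obtain $s\,e_n(s)\le C(\log n)^{3/2}\mathcal E$ for every $s\ge\sigma$. ∎

### C.2 Proof of Theorem 8

Let $P_n'$ be the empirical measure of an independent iid sample of size $n$. Put $R=2nm_1$. Obtain $\hat P$ and $\hat Q$ from $P_n$ and $P_n'$ by moving every point of norm greater than $R$ to the origin. Each move has expected transport cost at most $t_n$. By convexity and the triangle inequality,
$$\mathbb E\,\mathcal T_1^{(\sigma)}(P,P_n)\le\mathbb E\,\mathcal T_1^{(\sigma)}(\hat P,\hat Q)+2t_n .$$
Moreover, (C.2) and Lemma A.1 with $\sigma=0$ give
$$s\,\mathbb E\tau_s(\hat P,\hat Q)\le C\sqrt A\,\Psi_n\qquad(s\ge\sigma).\tag{C.4}$$

Suppose first that $\sigma\le4n^3m_1$. Apply Theorem 1 with $D\le\log 2n$. Its upper bound is increasing in $K$, so
$$\mathcal T_1^{(\sigma)}(\hat P,\hat Q)\le C\sqrt{\log n}\,\big(K(\hat P,\hat Q)+m_1/n\big).$$
In (2), the bandwidths below $m_1/n$ contribute at most $2m_1/n$, and there are $O(\log n)$ other bandwidths. Thus (C.4) gives $\mathbb EK(\hat P,\hat Q)\le C\sqrt A\,\Psi_n\log n$, as required.

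Suppose now that $\sigma>4n^3m_1$, and let $v$ be the difference between the means of $\hat P$ and $\hat Q$. For a 1-Lipschitz function $F$, the Hessian of $F*\phi_\sigma$ has operator norm at most $1/\sigma$. Taylor expansion at the origin and Kantorovich duality give
$$\mathcal T_1^{(\sigma)}(\hat P,\hat Q)\le\|v\|+R^2/\sigma\le\|v\|+m_1/n .$$
By (C.3), $s\tau_s(\hat P,\hat Q)\to\|v\|/\sqrt{2\pi}$ as $s\to\infty$. Fatou's lemma and (C.4) give $\mathbb E\|v\|\le C\sqrt A\,\Psi_n$, which completes the proof. ∎
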